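\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mono}{mono}
\DeclareMathOperator{\diag}{diag}

\title[The Limits of Ising and Reliability Sparsification]{The Limits of Sparsification for Zero-Field Ferromagnetic Ising Models and Network Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The contraction argument of Feng, Guo and Zhang reduces a zero-field ferromagnetic Ising model with $n$ vertices and bounded interaction $\beta$ to $O(n\log(n/\eta)/\log\beta)$ edges, at total variation error $\eta\le1/3$.
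We prove that this is optimal whenever the bound is at most $n^{2-\Omega(1)}$, even if the sparsifier may use arbitrary real couplings, fields and hidden spins.
For estimating the partition function of a multigraph within a factor $2$ in one pass, we show that contraction uses optimal space, $\Theta(n\log^2n)$ bits, at constant $\beta$ and polynomial stream length, and that $\Omega(n^2)$ bits are needed at $\beta=1+O(1/n)$.
For all-terminal reliability with failure probability $p\ge1/2$ and relative error $\eps$, contraction can be beaten: the one-pass space complexity on multigraphs, with no restriction on time, is $\widetilde\Theta(\min\{n/(1-p),\,n^{3/2}/\eps,\,n^2\})$.
\end{abstract}

\maketitle

\section{Introduction}

The Ising model assigns a probability to every cut of a graph.
Since cuts can be preserved by very sparse graphs, one may hope that the same is true of the model.
This paper determines how far that hope can be realised.

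Let $G=(V,E)$ be a connected multigraph with $n$ vertices and $m$ edges, and let $\beta>1$.
For $\sigma\in\{\pm1\}^V$, let $\mono(\sigma)$ count the edges whose endpoints have equal spins.
The \emph{partition function} and the \emph{Gibbs distribution} are
\[
 Z_\beta(G):=\sum_\sigma\beta^{\mono(\sigma)},\qquad
 \mu_G(\sigma):=\frac{\beta^{\mono(\sigma)}}{Z_\beta(G)}.
\]
We write $\delta:=\log\beta$.
Logarithms are natural unless a base is shown.

Feng, Guo and Zhang \cite{FGZ26} recently gave an $\widetilde O(m+n^2)$-time sampler for $\mu_G$ at constant $\beta$.
Their first step contracts all highly connected subgraphs.
This changes $\mu_G$ by at most $\eta$ in total variation and, for bounded $\beta$, their proof leaves
\begin{equation}\label{eq:FGZ}
 O\bigl(n\delta^{-1}\log(n/\eta)\bigr)
\end{equation}
edges.
They note that the argument breaks down at $\beta=1+c/n$, and they apply the same contraction to all-terminal reliability.

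There are reasons to expect that \eqref{eq:FGZ} can be improved.
Contraction never changes the strength of an edge, whereas cut sparsifiers rely on reweighting.
Moreover, the logarithm in the Bencz\'ur--Karger theorem \cite{BK15}, on which the construction is based, was later removed by Batson, Spielman and Srivastava \cite{BSS12}.
We show that no such improvement is possible here, even under the following generous definition.

\begin{definition}\label{def:sparsifier}
An \emph{$\eta$-sparsifier} of $G$ consists of a graph $G'=(V',E')$, real numbers $(J_e)_{e\in E'}$ and $(h_v)_{v\in V'}$, and a map $\iota:V\to V'$, with the following property.
If $\tau\in\{\pm1\}^{V'}$ has law proportional to $\exp(\sum_{uv\in E'}J_{uv}\tau_u\tau_v+\sum_vh_v\tau_v)$, then the law $\nu$ of $\tau\circ\iota$ satisfies $\TV(\nu,\mu_G)\le\eta$.
\end{definition}

The couplings and fields may have any sign and size, and $V'$ may contain any number of hidden spins.
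Our main theorem matches \eqref{eq:FGZ} in all three parameters.

\begin{theorem}\label{thm:main}
Fix $a\in(0,1)$ and let $n$ be sufficiently large.
Suppose that $\delta\le1/a$, $0<\eta\le1/3$ and $\delta^{-1}\log(n/\eta)\le n^{1-a}$.
Then there is a connected simple graph on $n$ vertices for which every $\eta$-sparsifier has
\[
 \Omega_a\bigl(n\delta^{-1}\log(n/\eta)\bigr)
\]
edges.
If instead $\beta=1+c/n$ for a sufficiently large constant $c$, there is such a graph for which every $1/3$-sparsifier has $\Omega_c(n^2/\log n)$ edges.
\end{theorem}

For counting, one could ask for much less than a sparsifier.
A summary of $G$ could be a randomised data structure, and it would only have to give one number, the partition function after some further edges are added.
The streaming model captures this.
The edges of a multigraph arrive one at a time in arbitrary order.
The algorithm knows $n$, the model parameters and a bound $m$ on the number of edges, and it must succeed with probability $2/3$.
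Its \emph{space} is the memory kept between arrivals, and its running time is unrestricted.

\begin{theorem}[Space complexity of the partition function]\label{thm:stream}
Fix $a\in(0,1)$.
There is a constant $C$ such that the following hold for all large $n$ and $\delta\le1/a$.
\begin{itemize}
\item If $\delta\ge C/n$, estimating $Z_\beta(G)$ in one pass within a factor $2$, or even within a factor $\exp((n\delta)^{1/5})$, requires $\Omega_a(n\delta^{-1}\log^2(n\delta))$ bits.
If $\delta<C/n$, a factor $2$ requires $\Omega(n^2)$ bits.
The hard multigraphs have $O(n\delta^{-1}\log n)$ edges.
\item Contraction gives a factor $2$ deterministically with $O_a(n\delta^{-1}\log^2n+\log m)$ bits.
\end{itemize}
\end{theorem}

Thus contraction is optimal up to a constant factor when $n^{-1+a}\le\delta\le1/a$ and $m$ is a sufficiently large polynomial in $n$.
At $\beta=1+c/n$, essentially nothing beats storing the whole adjacency matrix.

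All-terminal reliability behaves differently.
This is the probability $\Rel(G)$ that $G$ stays connected when its edges fail independently.
With a common failure probability $p$, contraction leaves $\widetilde O(n/(1-p))$ edges, which is again quadratic at $p=1-1/n$.
Here contraction is optimal only until $1-p$ reaches about $\eps/\sqrt n$.

\begin{theorem}[Space complexity of all-terminal reliability]\label{thm:rel}
Let $0<\eps\le1/2$.
\begin{itemize}
\item For arbitrary, possibly different, failure probabilities, $\Rel(G)$ can be estimated within a factor $1\pm\eps$ in one pass using $n^{3/2}\eps^{-1}\log^{O(1)}(mn/\eps)$ words.\footnote{An edge with failure probability $p_e$ arrives with its weight $\log(1/p_e)$. A word holds one input weight and $O(\log(mn/\eps))$ further bits.}
\item If all edges fail with probability $p\in[1/2,1)$, $n$ is large and $m\ge n^3/\eps$, then the one-pass space complexity on multigraphs is
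\[
 \widetilde\Theta\Bigl(\min\Bigl\{\frac n{1-p},\ \frac{n^{3/2}}\eps,\ n^2\Bigr\}\Bigr),
\]
where $\widetilde\Theta$ hides factors polylogarithmic in $mn/(\eps(1-p))$.
\end{itemize}
\end{theorem}

\subsection{Proof Overview}

Both Ising lower bounds use regular bipartite graphs whose degree is a small multiple of the contraction threshold $\delta^{-1}\log n$.
At this degree a sample still contains many minority spins, and their attraction reveals the edges.

For Theorem~\ref{thm:main}, we show that polynomially many samples from a sparsifier identify the original graph within a large family.
To count sparsifiers we cannot round their parameters, which are unbounded and may be frustrated.
We count the values of a sufficient statistic instead, which costs $O(\log n)$ bits per edge however small $\eta$ is.
Packings of Ising models are familiar from lower bounds for learning \cite{SW12,DMR20}, and counting arguments give the optimal lower bounds for cut sketches \cite{ACK16,CKST19}.
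At constant accuracy, however, cuts need only $O(n)$ edges.

For Theorem~\ref{thm:stream}, the second half of the stream pins about half of the spins.
The other spins form a dilute lattice gas.
Its free energy determines the number of edges among them, with an error smaller than the standard deviation of that number.
An entropy argument, in the manner of Nayak's bound for random access codes \cite{Nay99}, shows that this requires $\Omega(\log(n\delta))$ bits per edge.

Theorem~\ref{thm:rel} is proved in Appendix~\ref{sec:rel}.
Connectivity already gives an $\Omega(n\log n)$ lower bound \cite{SW15}, and the exponent $3/2$ appears in the determinant sparsifiers of Durfee, Peebles, Peng and Rao \cite{DPPR17}.
The difficulty is that reliability is not a determinant, and we control only two derivatives of its logarithm.
We show that the gradient is a quadratic form dominated by the Laplacian pseudoinverse.
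We then integrate the gradient from a sparse graph to the input graph, using size-biased sparse samples to estimate it without bias.

\section{A Lower Bound for Ising Sparsification}\label{sec:sparse}

This section proves Theorem~\ref{thm:main}.
We first recall the estimate behind contraction.
In a graph with edge weights $w_e\ge0$, call a vertex set \emph{$K$-strong} if every nontrivial cut of the subgraph it induces has weight at least $K$.
Let $\Rel(w)$ be the reliability when $e$ fails with probability $e^{-w_e}$, and let $w/\Pi$ be the quotient by a partition $\Pi$.

\begin{proposition}[\cite{FGZ26}]\label{prop:FGZ}
Let $\eta\in(0,1)$ and $K\ge\log(2n^5/\eta)$, and let $\mathcal B$ be a partition of $V$ into $K$-strong sets.
\begin{enumerate}
\item If every edge of $G$ has weight $\delta/2$, then with $\mu_G$-probability at least $1-\eta$ every set in $\mathcal B$ is monochromatic.
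\item If $\Pi$ refines $\mathcal B$, then $(1-\eta)\Rel(w/\Pi)\le\Rel(w)\le\Rel(w/\Pi)$.
\end{enumerate}
\end{proposition}

The proof in \cite[Section 2 and Appendix A]{FGZ26} is written for equal constant weights, but it applies unchanged.
By Karger's cut counting bound \cite{Kar99}, the surviving edges fail to connect some set in $\mathcal B$ with probability at most $n\sum_{j\ge1}n^{2(j+1)}e^{-jK}\le\eta$.
Part~(1) follows because the random-cluster model dominates percolation with failure probability $2/(\beta+1)\le e^{-\delta/2}$.
Part~(2) follows from Harris's inequality.

\subsection{The Hard Graphs}

Given a positive integer $D\le n/4$, let $\ell=2^r$ be the largest power of two not exceeding $n/(4D)$.
Let $V_1,V_2\subseteq V$ be disjoint copies of $[D]\times\{\pm1\}^r$.
A \emph{cover} is specified by a permutation $\pi_{ib}$ of $\{\pm1\}^r$ for each $i,b\in[D]$, and it joins $(i,s)\in V_1$ to $(b,\pi_{ib}(s))\in V_2$.
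It is a simple $D$-regular bipartite graph, which we identify with its biadjacency matrix $A$.
Put
\[
 N:=\ell D^2\ge nD/8,\qquad \kappa:=\beta^{-3D}.
\]
Every cover has $N$ edges.

Our usual choice of degree is $D_*:=\lfloor\log(n\delta)/(40\delta)\rfloor$.
Suppose that $D=D_*$, $\delta\le1/a$ and $n\delta$ is large in terms of $a$.
Then
\begin{equation}\label{eq:params}
 \delta D\ge\tfrac1{80}\log(n\delta),\qquad
 \ell\ge(n\delta)^{3/4},\qquad
 \kappa^2\sqrt\ell\ge(n\delta)^{9/40}.
\end{equation}
In particular, $N\log\ell=\Omega(n\delta^{-1}\log^2(n\delta))$.

To make a connected graph $G_A$ from a cover $A$, choose $2D$ fixed \emph{hubs} outside $V_1\cup V_2$ and join each hub to every vertex that is not a hub.
Then $G_A$ is simple and $2D$-edge-connected, and all vertices of $V_1\cup V_2$ have degree $3D$.
Write $\mu_A:=\mu_{G_A}$.

There are $(\ell!)^{D^2}\ge(\ell/e)^N$ covers, and at most $2^N\ell^{N/2}$ of them share more than $N/2$ edges with a given one.
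For large $\ell$, a greedy choice therefore gives a family $\mathcal F$ of covers with
\begin{equation}\label{eq:packing}
 |\mathcal F|\ge\ell^{N/4},\qquad \|A-A'\|_F^2\ge N\quad\text{for distinct }A,A'\in\mathcal F.
\end{equation}

Call $\mathcal F$ \emph{$\eta$-identifiable} if there are an event $\mathcal A\subseteq\{\pm1\}^V$ and a decoder with the following property.
Whenever $A\in\mathcal F$ and $\TV(\nu,\mu_A)\le\eta$, we have $\nu(\mathcal A)>0$, and the decoder recovers $A$ with probability at least $1/2$ from $n^7$ independent samples of $\nu(\cdot\mid\mathcal A)$.

\begin{lemma}\label{lem:identify}
Let $\delta\le1/a$, and let $n\delta$ and $\ell$ be large in terms of $a$.
Then $\mathcal F$ is $\eta$-identifiable in each of the following cases:
\begin{enumerate}
\item $\eta\le1/3$ and $D=D_*$;
\item $\eta\le n^{-200}$ and $D=\lfloor\log(1/\eta)/(12\delta)\rfloor$.
\end{enumerate}
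\end{lemma}

\begin{lemma}\label{lem:count}
If $\mathcal F$ is $\eta$-identifiable and every $G_A$ with $A\in\mathcal F$ has an $\eta$-sparsifier with at most $k$ edges, then $\log|\mathcal F|=O((n+k)\log(n+k))$.
\end{lemma}

The theorem follows quickly from these two lemmas, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K:=\delta^{-1}\log(n/\eta)\le n^{1-a}$, so that $n\delta\ge n^a$.
Use case~(1) of Lemma~\ref{lem:identify} if $\eta>n^{-200}$, and case~(2) otherwise.
In both cases $\Omega_a(K)\le D\le K$, and hence $\ell\ge n^a/8$.
Let $k$ be the least number such that every $G_A$, $A\in\mathcal F$, has an $\eta$-sparsifier with at most $k$ edges.
Then $k\le n^2$, and Lemma~\ref{lem:count} and \eqref{eq:packing} give
\begin{equation}\label{eq:edges}
 n+k=\Omega(N\log\ell/\log n).
\end{equation}
The right-hand side is $\Omega_a(nK)$.
Since $K\ge a\log n$, we get $k=\Omega_a(nK)$.
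For $\beta=1+c/n$, use case~(1).
Then \eqref{eq:edges} still holds, and $N\log\ell=\Omega_c(n^2)$ by \eqref{eq:params}.
\end{proof}

\subsection{Recovering the Graph from a Sparsifier}

We use the convex Poincar\'e inequality \cite[Theorem 3.17]{BLM13}: a convex $\lambda$-Lipschitz function of independent $[-1,1]$-valued variables has variance at most $4\lambda^2$.

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
Consider case~(1), and fix distinct $A,A'\in\mathcal F$.
Given all other spins, a spin in $V_1\cup V_2$ has law proportional to $e^{hs}$, $s=\pm1$, where $|h|\le3\delta D/2$.
Its variance is $(\log\cosh)''(h)\ge e^{-2|h|}\ge\kappa$.

Let $T:=\|(A-A')\sigma_{V_2}\|^2$.
Under $\mu_A$, condition on the spins outside $V_2$.
The spins in $V_2$ become independent, so the conditional mean of $T$ is at least $\kappa\|A-A'\|_F^2\ge\kappa N=\kappa\ell D^2$.
The function $\sqrt T$ is convex and $2D$-Lipschitz, so its conditional variance is at most $16D^2$.
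By Chebyshev's inequality,
\begin{equation}\label{eq:T}
 \mu_A(T<\kappa N/4)=O(1/(\kappa\ell)).
\end{equation}

Now condition on the spins outside $V_1$.
Both $\mu_A$ and $\mu_{A'}$ become product measures, with field vectors satisfying $h-h'=\frac\delta2(A-A')\sigma_{V_2}$.
By the strong convexity of $\log\cosh$ noted above, their Hellinger affinity is
\[
 \prod_{u\in V_1}\frac{\cosh((h_u+h'_u)/2)}{\sqrt{\cosh h_u\cosh h'_u}}
 \le\exp\bigl(-\kappa\|h-h'\|^2/8\bigr)=\exp(-\kappa\delta^2T/32).
\]
Together with \eqref{eq:T}, the Cauchy--Schwarz inequality and \eqref{eq:params}, this gives
\[
 \sum_\sigma\sqrt{\mu_A(\sigma)\mu_{A'}(\sigma)}
 \le O\bigl((\kappa\ell)^{-1/2}\bigr)+\exp\bigl(-\kappa^2\ell(\delta D)^2/128\bigr)\le0.1.
\]
Hence $\mathcal E_{A,A'}:=\{\sigma:\mu_A(\sigma)>\mu_{A'}(\sigma)\}$ has $\mu_A$-probability at least $0.9$, and $\nu$-probability at least $0.56$.

Take $\mathcal A=\{\pm1\}^V$.
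The decoder looks for an $A$ such that, for every $A'\ne A$, more than half of the samples lie in $\mathcal E_{A,A'}$.
At most one cover qualifies, as $\mathcal E_{A,A'}$ and $\mathcal E_{A',A}$ are disjoint.
Since $|\mathcal F|\le2^{n^2}$, Hoeffding's inequality shows that the true cover qualifies with probability at least $1/2$.

In case~(2), $\delta D\ge\log(4n^5)$.
With edge weights $\delta/2$, the whole vertex set is $\delta D$-strong.
By Proposition~\ref{prop:FGZ}, the all-plus configuration has probability $\mu_A(+)\ge1/4$.
For $u\in V_1$ and $v\in V_2$, let $\sigma^{uv}$ have minus spins exactly at $u$ and $v$.
Then
\[
 \mu_A(\sigma^{uv})=\mu_A(+)\,\beta^{-6D+2A_{uv}}\ge\sqrt\eta/4,
\]
so $\nu(\sigma^{uv})=(1\pm4n^{-100})\mu_A(\sigma^{uv})$.
Let $\mathcal A$ be the set of all $\sigma^{uv}$.
As $\beta^2\ge1+2/n$, under $\nu(\cdot\mid\mathcal A)$ every edge of $A$ is more likely than every non-edge by $\Omega_a(n^{-3})$.
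The decoder outputs the $N$ most frequent pairs, and Hoeffding's inequality applies again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Isolated vertices of $G'$ outside $\iota(V)$ can be deleted, so assume that $|V'|\le n+2k$.
There are then $(n+k)^{O(n+k)}$ choices of $(G',\iota)$.
Fix one.

Draw $t:=n^7$ independent configurations $\tau^1,\dots,\tau^t$ on $V'$, each conditioned on $\tau\circ\iota\in\mathcal A$.
Let $s$ record the sums $\sum_j\tau^j_u\tau^j_v$ for $uv\in E'$ and $\sum_j\tau^j_v$ for $v\in V'$.
It takes at most $(t+1)^{n+3k}$ values.
Given $s$, the tuple is uniform over the admissible tuples with that record, whatever $J$ and $h$ are.
So the probability $q(A\mid s)$ that the decoder outputs $A$, given $s$, does not depend on $J$ and $h$.

If some $J$ and $h$ make $(G',\iota)$ an $\eta$-sparsifier of $G_A$, then
\[
 \frac12\le\sum_s\Pr\nolimits_{J,h}(s)\,q(A\mid s)\le\sum_sq(A\mid s).
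\]
Summing over $A$ shows that $(G',\iota)$ serves at most $2(t+1)^{n+3k}$ covers.
\end{proof}

\section{Preliminaries for the streaming analysis}\label{sec:prelim}

\subsection{One-Way Communication}

In our lower bounds, Alice runs the algorithm on the first part of the stream and sends its state to Bob, who supplies the second part.
Taking the median of a constant number of copies reduces the failure probability to any desired constant.
By averaging over the input distribution, we may then fix the random choices of the algorithm.
Let $\mathsf H$ denote entropy in bits.

\begin{lemma}\label{lem:info}
Let $x\in\{\pm1\}^d$ be random, and let $\mathsf M$ be an $S$-bit function of $x$.
Let $q$ be an independent random query that determines a vector $\vartheta\in\mathbb R^d$ with $\Ex[\vartheta\vartheta^\top]=I/d$.
For every function $g=g(\mathsf M,q)\in[-1,1]$,
\[
 S\ge\frac d2\bigl(\Ex[g\langle\vartheta,x\rangle]\bigr)^2-\bigl(d-\mathsf H(x)\bigr).
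\]
\end{lemma}

\begin{proof}
Let $\bar x:=\Ex[x\mid\mathsf M]$.
Then $\Ex[g\langle\vartheta,x\rangle]=\Ex[g\langle\vartheta,\bar x\rangle]$, and its square is at most $\Ex\langle\vartheta,\bar x\rangle^2=\Ex\|\bar x\|^2/d$.
A sign with mean $t$ has entropy at most $1-t^2/2$.
By subadditivity, $\mathsf H(x)-S\le\mathsf H(x\mid\mathsf M)\le d-\Ex\|\bar x\|^2/2$.
\end{proof}

\subsection{Contraction in a Stream}

\emph{Greedy contraction with threshold $K$} keeps a partition $\Pi$, initially into singletons, and the edges between different parts.
Whenever two or more parts form a $K$-strong set in the quotient, it merges them.

A \emph{splitting} of $V$ is obtained by repeatedly dividing one set into two.
The final sets are its \emph{leaves}, and the weight of a division is the total weight between its two halves.
Dividing along cuts of weight less than $K$ for as long as possible produces $K$-strong leaves.

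\begin{lemma}\label{lem:greedy}
After each arrival, the edges kept by greedy contraction have total weight less than $Kn$.
If every division of some splitting has weight less than $K$ in the whole stream, then $\Pi$ always refines the leaves of that splitting.
\end{lemma}

\begin{proof}
The quotient has no $K$-strong set of size at least two, so fewer than $n$ divisions of weight less than $K$ split it into singletons.
This proves the first claim.
For the second, consider the first merge of parts from different leaves, and the smallest set of the splitting that contains all these parts.
Its division separates them into two nonempty groups joined by weight less than $K$, a contradiction.
\end{proof}

\section{Space complexity of the partition function}\label{sec:stream}

In this section $D=D_*$, and $o(1)$ denotes a quantity that tends to zero as $n\delta\to\infty$, uniformly for $\delta\le1/a$.
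For a graph $\Gamma$ on a set $\Phi\subseteq V_1\cup V_2$, define the lattice gas partition function
\[
 \Xi(\Gamma):=\sum_{U\subseteq\Phi}\kappa^{|U|}\beta^{2e_\Gamma(U)},
\]
where $e_\Gamma(U)$ counts the edges inside $U$.
The key fact is that $\log\Xi$ fluctuates almost entirely through the number of edges.

\begin{lemma}\label{lem:gas}
Fix $\Phi$, let $\Gamma$ be the subgraph induced on $\Phi$ by a uniformly random cover, and put $\gamma:=(\beta^2-1)\kappa^2$.
Then, uniformly in $\Phi$,
\[
 \Var\bigl(\log\Xi(\Gamma)-\gamma|E(\Gamma)|\bigr)=o(\gamma^2N).
\]
\end{lemma}

We deduce Theorem~\ref{thm:stream} before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For the upper bound, give each edge weight $\delta/2$ and run greedy contraction with threshold $\log(4n^5)$.
Also count the number $m_0$ of edges inside parts.
By Lemma~\ref{lem:greedy}, this stores $O(n\delta^{-1}\log n)$ edges.
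The ratio of $\beta^{m_0}Z_\beta(G/\Pi)$ to $Z_\beta(G)$ is the probability that all parts are monochromatic.
It lies in $[1/2,1]$ by Lemma~\ref{lem:greedy} and Proposition~\ref{prop:FGZ}.

For the lower bound, suppose first that $\delta\ge C/n$.
Alice's edges form a uniformly random cover.
For $u\in V_1$, $b\in[D]$ and $j\in[r]$, let $x_{ubj}:=s_j$, where $(b,s)$ is the neighbour of $u$ with first coordinate $b$.
The vector $x$ determines the cover.
It has $Nr$ coordinates and entropy $D^2\log_2\ell!\ge N(r-2)$.

Bob draws a uniform $j\in[r]$ and uniform signs $(\theta_u)_{u\in V_1}$ and $(\theta'_b)_{b\in[D]}$.
He sets
\[
 \Phi:=\{u\in V_1:\theta_u=1\}\cup\{(b,s)\in V_2:s_j=\theta'_b\},\qquad
 W:=\frac1{\sqrt N}\sum_{u,b}\theta_u\theta'_bx_{ubj}.
\]
Then $W=\langle\vartheta,x\rangle$ for a vector $\vartheta$ with $\Ex[\vartheta\vartheta^\top]=I/(Nr)$.
Regularity of the cover gives $\sum_ux_{ubj}=0$.
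Therefore the graph $\Gamma$ induced on $\Phi$ satisfies
\begin{equation}\label{eq:edgecount}
 |E(\Gamma)|=\frac14\sum_{u,b}(1+\theta_u)(1+\theta'_bx_{ubj})
 =\frac D4\sum_u(1+\theta_u)+\frac{\sqrt N}4W.
\end{equation}

Fix a root $o\notin V_1\cup V_2$.
Bob joins $o$ to each vertex of $\Phi$ by $2D$ parallel edges, and to each other vertex by $D+\lceil\delta^{-1}\log(2n)\rceil$ parallel edges.
Let $G$ be the resulting multigraph.
Each vertex outside $\Phi$ disagrees with $o$ with probability at most $1/(2n)$.
So the configurations in which all of them agree with $o$ carry at least half of $Z_\beta(G)$.
In such a configuration, if $U\subseteq\Phi$ is the set that disagrees with $o$, then exactly $3D|U|-2e_\Gamma(U)$ edges are bichromatic.
Hence
\[
 2\beta^{|E(G)|}\,\Xi(\Gamma)\le Z_\beta(G)\le4\beta^{|E(G)|}\,\Xi(\Gamma).
\]

Bob knows $|E(G)|$, so with probability $0.999$ he learns $\log\Xi(\Gamma)$ within $(n\delta)^{1/5}+1$.
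This error is $o(\gamma\sqrt N)$, since $\gamma\sqrt N\ge2\delta D\kappa^2\sqrt\ell\ge(n\delta)^{9/40}$.
He can also compute the mean of the random variable in Lemma~\ref{lem:gas}.
By Chebyshev's inequality and \eqref{eq:edgecount}, he obtains an estimate of $W$ with error $o(1)$, with probability at least $0.998$.
Let $g$ be its sign.

For every $x$ and $j$, we have $\Ex W^2=1$.
Also $\Ex W^4\le9$, by applying the fourth moment bound for Rademacher sums first in $\theta$ and then in $\theta'$.
H\"older's inequality gives $\Ex|W|\ge1/3$, and so
\[
 \Ex[gW]\ge\tfrac13-2\sqrt{0.002}-o(1)\ge\tfrac16.
\]
By Lemma~\ref{lem:info}, the message has at least $Nr/72-2N$ bits.
For large $C$, this is $\Omega(n\delta^{-1}\log^2(n\delta))$ by \eqref{eq:params}.

If $\delta<C/n$, replace each edge by $\lceil C/(n\delta)\rceil$ parallel copies.
This simulates a value of $\delta$ in $[C/n,2C/n]$, where the bound is $\Omega(n^2)$.
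\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gas}]
Let $\Gamma$ be any bipartite graph between $\Phi\cap V_1$ and $\Phi\cap V_2$ with maximum degree at most $D$, and let $uv$ be a non-edge between the two sides.
Draw $U$ with probability proportional to its term in $\Xi(\Gamma)$, and let $\mathcal N$ be the union of the neighbourhoods of $u$ and $v$, which are disjoint.
Then
\[
 \frac{\Xi(\Gamma+uv)}{\Xi(\Gamma)}=1+(\beta^2-1)\Pr(u,v\in U)
 =1+\gamma\,\Ex\bigl[\one\{u,v\notin U\}\beta^{2|U\cap\mathcal N|}\bigr].
\]
Given the rest of $U$, each vertex belongs to $U$ with probability at most $\kappa\beta^{2D}=\beta^{-D}$.
So the last expectation lies between $1-2\beta^{-D}$ and $(1+(\beta^2-1)\beta^{-D})^{2D}$.
Both are $1+o(1)$, because $\beta^2-1=O_a(\delta)$ and $\delta D\to\infty$.
Since $\gamma=o(1)$, adding an edge changes $\log\Xi-\gamma|E|$ by $o(\gamma)$.

A transposition in one permutation of a cover deletes at most two edges of $\Gamma$ and then adds at most two.
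It therefore also changes $\log\Xi-\gamma|E|$ by $o(\gamma)$.
Reveal the $N$ values of the permutations one at a time.
The conditional laws for two choices of the next value are coupled by a transposition, so every increment of the Doob martingale is $o(\gamma)$.
Summing their variances proves the lemma.
\end{proof}

\section{Concluding remarks}

Our lower bounds concern the size of summaries.
They show that the sparsification step of \cite{FGZ26} cannot be improved, but they do not restrict the mixing time of the random-cluster dynamics.
They also leave room for a sampler that draws a random sparse graph and is correct only on average over that graph.

Two questions remain open here.
At $\beta=1+c/n$, Theorem~\ref{thm:main} is a factor $\log n$ below the trivial upper bound, and we do not know whether hidden spins can save this factor.
Also, we have not bounded the running time of the algorithm in Theorem~\ref{thm:rel}, whose last stage evaluates reliabilities of sparse graphs exactly.

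\appendix

\section{Space complexity of all-terminal network reliability}\label{sec:rel}

This appendix proves Theorem~\ref{thm:rel}.
The symbols $D$, $N$ and $\delta$ are defined afresh.

\subsection{Derivatives of the Reliability}

Let $(V,E)$ be a loopless multigraph with weights $v\in[0,\infty)^E$.
Write $\Poi(v)$ for the law of independent Poisson variables with means $v_e$.
Then $\Rel(v)$ is the probability that the multigraph $X\sim\Poi(v)$ is connected.
Let $b_e$ be a signed incidence vector of $e$, let $L_v:=\sum_ev_eb_eb_e^\top$, and let $R_e(v):=b_e^\top L_v^+b_e$ be the effective resistance.
Products of vectors are coordinatewise.

Call $v$ \emph{connected} if $\Rel(v)>0$.
For such $v$, define
\[
 F:=\log\Rel,\qquad d_e:=\partial_eF,\qquad H:=-\nabla^2F.
\]
Since $\Rel$ is affine in each $e^{-v_e}$, for every real $t$ we have
\begin{equation}\label{eq:affine}
 \Rel(v+t\one_e)=\Rel(v)\bigl(1+(1-e^{-t})d_e\bigr),\qquad\text{and hence}\qquad H_{ee}=d_e+d_e^2.
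\end{equation}

\begin{lemma}\label{lem:deriv}
Let $v$ be connected.
\begin{enumerate}
\item $H\succeq0$, and $\sum_e\frac{v_e}{1+d_e}(H\Delta)_e^2\le\Delta^\top H\Delta$ for every $\Delta\in\mathbb R^E$.
\item There is a matrix $Q(v)$, determined by the edges of positive weight, such that $0\preceq Q(v)\preceq L_v^+$ and $d_e=b_e^\top Q(v)b_e$ for every $e$.
\item If an endpoint of $e$ has weighted degree at most $y$, then $d_e\ge e^{-y}/y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Br\"and\'en and Huh \cite[Theorems 2.30 and 4.10]{BH20} proved that, for $0<q\le1$, the polynomial $\sum_{S\subseteq E}q^{k(S)}\prod_{e\in S}z_e$ is log-concave on the positive orthant, where $k(S)$ counts the components of $(V,S)$.
Divide by $q$ and let $q\to0$.
Then replace each edge by $j$ parallel copies with variables $v_e/j$, and let $j\to\infty$.
The limit is $\exp(\sum_ev_e)\Rel(v)$, so $F$ is concave.

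Conditioned on being connected, $X$ has covariance matrix $\diag(v_e(1+d_e))-(v_eH_{ef}v_f)_{e,f}$.
Thus $P^{1/2}HP^{1/2}\preceq I$ for $P:=\diag(v_e/(1+d_e))$.
This implies $HPH\preceq H$ and proves~(1).

For (2), let $B$ be the multigraph obtained by deleting all bridges of $X$.
The multigraphs with a given $B$ are exactly $B+T$, where $T$ is a forest in the quotient $v/B$ by the components of $B$.
Moreover, $\Pr(X=B+T)=\Pr(X=B)\prod_{f\in T}v_f$.
Now $\partial_e\Rel(v)$ is the probability that $X$ is disconnected and $X+e$ is connected.
Writing $\mathcal T$ for the weighted number of spanning trees, we get
\[
 \Rel(v)=\sum_B\Pr(X=B)\,\mathcal T(v/B),\qquad
 \partial_e\Rel(v)=\sum_B\Pr(X=B)\,\partial_e\mathcal T(v/B),
\]
where the sums are over bridgeless $B$.
By Kirchhoff's formula, $d_e=\Ex[R_e(v/B)\mid X\text{ connected}]$.
We have $R_e(v/B)=b_e^\top Q_Bb_e$, where $z^\top Q_Bz$ is the maximum of $2\langle z,f\rangle-f^\top L_vf$ over all $f\perp\one$ that are constant on the components of $B$.
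Dropping the last constraint gives $0\preceq Q_B\preceq L_v^+$.
Take $Q(v):=\Ex[Q_B\mid X\text{ connected}]$.

For (3), let $u$ be that endpoint and condition further on $X-u$.
Let $y_i$ be the weight from $u$ to the $i$th component of $X-u$.
The numbers of edges from $u$ to these components are independent Poisson variables conditioned to be positive.
They all equal one with probability $\prod_iy_i/(e^{y_i}-1)\ge e^{-y}$.
In that case $\{u\}$ is a component of $B$, so $R_e(v/B)\ge1/y$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rel}]
Every edge has weight $\delta:=\log(1/p)\le1$, and $\delta=\Theta(1-p)$.
Let $k:=\lfloor(n-1)/4\rfloor$ and $D:=\lfloor\min\{1/\delta,\,k,\,c_0\sqrt k/\eps\}\rfloor\ge1$, where $c_0>0$ is a small constant.
We show that $\Omega(kD)$ bits are needed.

Fix disjoint perfect matchings $M_1,\dots,M_D$ between two sets of size $k$.
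The graph has two vertices $a^+,a^-$ for each element $a$ of these sets, and a root $o$.
Any remaining vertices are attached to $o$ as leaves, which multiplies the reliability by a known factor.
Alice has a uniform sign $x_{ab}$ for each $ab\in\bigcup_iM_i$, and she joins $a^s$ to $b^{sx_{ab}}$ for $s=\pm$.
Bob picks a uniform $i\in[D]$ and uniform signs $(\theta_{ab})_{ab\in M_i}$.
He joins each of the $4k$ vertices to $o$ by $D$ edges.
For $ab\in M_i$ and $s=\pm$, he also joins $a^s$ to $b^{s\theta_{ab}}$ by a bundle of $t:=\lceil30kD/\eps\rceil$ edges.
There are at most $n^3/\eps$ edges in all.

Contract the $2k$ bundles one at a time.
If $v$ denotes the current weights without the bundle $e$, then \eqref{eq:affine} gives
\[
 \frac{\Rel(v+t\delta\one_e)}{\Rel(v/e)}=(1-e^{-t\delta})\Bigl(1+\frac1{(e^{t\delta}-1)(1+d_e)}\Bigr).
\]
The last factor is at most $1+15D/t$, by Lemma~\ref{lem:deriv}(3) with $y=2D\delta\le2$.
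So Bob learns, within $3\eps$, the log-reliability $f(x)$ of the contracted graph.

We next bound the variance of $f$ for a fixed query.
Every contracted vertex is joined to $o$ with weight $2D\delta$.
Comparison with this star gives $z^\top Qz\le\|z\|^2/(2D\delta)$ for all $z\perp\one$ supported on contracted vertices.
In particular, $H_{ee}\le2/(D\delta)^2$ for edges between them.
Let $z_a:=\one_{a^+}-\one_{a^-}$, viewed in the contracted graph.
Flipping $x_{ab}$ changes four weights by $\delta$, and it changes the Laplacian by $\pm\delta(z_az_b^\top+z_bz_a^\top)$.
By Taylor's theorem and $H\succeq0$, it changes $f$ by at most
\[
 2\delta\,|z_a^\top Qz_b|+16/D^2,
\]
where $Q$ is evaluated at $x$.
On each side of the matchings, the $k$ vectors $z_a/\sqrt2$ are orthonormal.
Hence $\sum_{a,b}(z_a^\top Qz_b)^2\le k/(D\delta)^2$.
The Efron--Stein inequality now gives $\Var f\le\sigma^2$, where $\sigma:=12\sqrt k/D$.

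For $ab\in M_i$, changing $x_{ab}$ from $\theta_{ab}$ to $-\theta_{ab}$ turns two loops into edges between two contracted vertices.
By \eqref{eq:affine} and Lemma~\ref{lem:deriv}(3) with $y=4D\delta\le4$, this raises $f$ by $\Omega(1/D)$.
Put
\[
 f_0:=(f-\Ex f)/\sigma,\qquad W:=-k^{-1/2}\sum_{ab\in M_i}\theta_{ab}x_{ab}.
\]
Then $\Ex[f_0W]\ge c_1$ for an absolute constant $c_1>0$, while $\Ex f_0^2\le1$ and $\Ex W^4\le3$.

Let $\chi$ denote truncation to $[-T,T]$.
By H\"older's and Chebyshev's inequalities, $\Ex[\chi(f_0)W]\ge c_1-(3/T^2)^{1/4}\ge c_1/2$ for a large constant $T$.
Bob has an estimate $\hat f_0$ with error at most $3\eps/\sigma\le c_0$, except with a small probability $\zeta$.
So $g:=\chi(\hat f_0)/T$ satisfies $\Ex[gW]\ge(c_1/2-c_0)/T-2\sqrt\zeta=\Omega(1)$.
Finally, $W=\langle\vartheta,x\rangle$ with $\Ex[\vartheta\vartheta^\top]=I/(kD)$, and Lemma~\ref{lem:info} applies.
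\end{proof}

\subsection{The Algorithm}

The algorithm has two ingredients.
The first reduces the problem to evaluating one linear function of the Laplacian.
Write $\|Q\|_w:=\|L_w^{1/2}QL_w^{1/2}\|_F$.

\begin{lemma}[Linearisation]\label{lem:linear}
Let $w\in(0,\infty)^E$ be connected on at most $n$ vertices.
Let $r_e\ge\max\{1,R_e(w)\}$ and $N\ge\max\{n,\sum_ew_er_e\}$.
Let $D\ge\sqrt N$ be sufficiently large, and put $\Lambda:=(2+60\log D)D$.
Suppose that we are given weights $\widetilde w$ with $\frac12L_w\preceq L_{\widetilde w}\preceq2L_w$, a sample from $\Poi(\Lambda wr)$, and $r_e$ for each sampled edge.
From these data and $D$, one can compute a random number $\Phi$ and a random matrix $\bar Q\succeq0$ such that
\[
 \Ex\bigl|\Phi+\tr(\bar QL_w)-F(w)\bigr|=O(\sqrt N/D),\qquad \Ex\|\bar Q\|_w=O(\sqrt n).
\]
\end{lemma}

The second evaluates such a function from a stream.
It is a version for matrix queries of the graphical spectral sketches of \cite{CGP18}, which were used in streams in \cite{DGL24}.
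Let $w(t)$ be the weights after $t$ arrivals, and $w$ the final weights.

\begin{lemma}\label{lem:laplace}
For $D\ge\sqrt n$, one can maintain a reweighted subgraph $\widetilde w(t)$ with $O(nD\log^3(2m))$ edges such that:
\begin{enumerate}
\item with probability at least $0.99$, $\frac12L_{w(t)}\preceq L_{\widetilde w(t)}\preceq2L_{w(t)}$ for all $t$;
\item for every fixed $Q\succeq0$, with probability at least $0.98$, $|\tr(Q(L_{\widetilde w}-L_w))|\le\|Q\|_w/D$.
\end{enumerate}
Each stored weight is an input weight times a power of two.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rel}]
With a common $p$, storing all multiplicities takes $\widetilde O(n^2)$ bits.
Greedy contraction with threshold $\log(4n^5/\eps)$ takes $\widetilde O(n/(1-p))$ bits, by Lemma~\ref{lem:greedy} and Proposition~\ref{prop:FGZ}.
It remains to prove the bound for arbitrary weights.
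A spanning forest detects disconnected inputs, so assume that $w$ is connected.
We index weights by vertex pairs, and set
\[
 K:=\lceil\log(10^3mn^5/\eps)\rceil,\qquad N:=32Kn,\qquad D:=C\sqrt N/\eps
\]
for a large constant $C$.
The algorithm keeps three structures, each with its own randomness.

First, it turns every arriving edge of weight $y$ into $\Poi(y)$ unit edges and feeds them to greedy contraction with threshold $6K$.
Fix a splitting whose divisions have $w$-weight less than $K$ and whose leaves are $K$-strong.
Except with probability $n2^{-6K}$, every division receives fewer than $6K$ unit edges.
Then $\Pi$ refines the leaves by Lemma~\ref{lem:greedy}, and $|F(w/\Pi)-F(w)|\le\eps/10$ by Proposition~\ref{prop:FGZ}.
A fixed partition with crossing weight at least $24Kn$ is crossed by fewer than $6Kn$ unit edges with probability at most $e^{-3Kn}$.
By a union bound over $m$ times and $n^n$ partitions, the weight crossing $\Pi$ is always below $24Kn$, with probability at least $0.99$.

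Second, it keeps two independent copies $\widetilde w$ and $\widetilde w'$ of Lemma~\ref{lem:laplace}.
For a pair $e$ that has arrived, let $r_e(t)$ be the least power of two that is at least $\max\{1,2R_e(\widetilde w(t))\}$.
On the event in Lemma~\ref{lem:laplace}(1),
\[
 \max\{1,R_e(w(t))\}\le r_e(t)\le\max\{1,8R_e(w(t))\}.
\]
Resistances decrease with time, so the final value satisfies $r_e\le8r_e(t)$.
Since $\sum_ew_e(t)R_e(w(t))\le n$, the sum of $w_e(t)r_e(t)$ over pairs crossing $\Pi$ is at most $N$.

Third, call $(e,j)$ \emph{active} if $e$ crosses $\Pi$ and $1\le2^j\le8r_e(t)$.
When weight $y$ arrives on $e$, the algorithm creates $\Poi(\Lambda2^jy)$ tokens $(e,j)$ for each active $(e,j)$.
It discards tokens that stop being active.
Given the first two structures, the number of tokens at each time is Poisson with mean at most $16\Lambda N$.
With probability at least $0.99$ it never exceeds $96\Lambda N$, and otherwise the algorithm gives up.
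The total space is $\widetilde O(nD)=\widetilde O(n^{3/2}/\eps)$ words.

At the end, output $1$ if $\Pi$ has one part.
Otherwise, for each crossing pair $e$, the label $(e,\log_2r_e)$ has been active ever since $e$ first arrived.
These tokens form a sample from $\Poi(\Lambda wr)$.
Contraction preserves the spectral inequalities and does not increase resistances, so Lemma~\ref{lem:linear} applies to $w/\Pi$.
Pull $\bar Q$ back to $V$, which changes neither the traces nor $\|\bar Q\|_w$, and output
\[
 \exp\bigl(\Phi+\tr(\bar QL_{\widetilde w'})\bigr).
\]
The matrix $\bar Q$ is independent of $\widetilde w'$.
By Markov's inequality and Lemma~\ref{lem:laplace}(2), with overall probability at least $2/3$ the exponent is within $\eps/10+O(\sqrt N/D)\le\eps/2$ of $F(w)$.
\end{proof}

To prove Lemma~\ref{lem:laplace}, we use the Gram--Schmidt walk \cite{BDGL18}.
Given vectors $y_i$ of norm at most one, it produces random signs $\xi_i$ with $\Ex\exp\langle\theta,\sum_i\xi_iy_i\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.

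\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Let $J:=\lceil\log_2(2m)\rceil$ and $M:=\lceil CnDJ^2\rceil$ for a large constant $C$.
Collect the stream into lists of $M$ edges at level zero.
Whenever two lists have the same level, merge them, reduce the result to at most $M$ edges, and move it to the next level.
There are at most $J$ levels.
Let $\widetilde w(t)$ consist of all stored edges.

A \emph{round} of reduction acts on a list of $k>M$ edges with weights $v$ and Laplacian $L$.
The matrices $y_e:=v_eL^{+/2}b_eb_e^\top L^{+/2}$ satisfy $\sum_e\|y_e\|_F\le n$, so at least half of them have norm at most $2n/M$.
Form $\lfloor k/4\rfloor$ pairs of such edges, and apply the Gram--Schmidt walk to the differences $y_e-y_{e'}$.
In each pair, double one weight and delete the other edge, according to the sign.
The new Laplacian is $L+L^{1/2}YL^{1/2}$, where $Y$ has mean zero and is subgaussian with parameter $\sigma=O(n/M)$.
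Three rounds suffice for one merge.

A $1/4$-net of the unit sphere of size $9^n$ shows that $\|Y\|\le O(\sigma\sqrt{n+J})\le1/(8J)$, except with probability $1/(300m)$.
There are at most $3m$ rounds, and each edge takes part in at most $3J$ of them.
If no round fails, every list approximates its interval $I$ of the stream spectrally within a factor $2$.
This proves~(1).

The error in (2) is a sum of martingale increments $\tr(L^{1/2}QL^{1/2}Y)$.
Up to and including the first failed round, each has conditional variance at most
$\sigma^2\tr(QLQL)\le4\sigma^2\tr(QL_IQL_w)$, where $L_I$ is the Laplacian of the interval.
The intervals of one level are disjoint.
So the martingale stopped after that round has variance at most $12J\sigma^2\|Q\|_w^2\le\|Q\|_w^2/(100D^2)$, and Chebyshev's inequality proves~(2).
\end{proof}

\subsection{Size-Biased Sparse Samples}

Fix connected weights $u$, intensities $\lambda\in(0,\infty)^E$ and probabilities $\omega\in[0,1)^E$.
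Think of $Y\in\mathbb Z_{\ge0}^E$ as a collection of particles, where a particle at $e$ is an extra copy of $e$ that survives with probability $\omega_e$.
The resulting weights are $v(Y)_e:=u_e-Y_e\log(1-\omega_e)$.
As $\Rel$ is affine in each $e^{-v_e}$,
\begin{equation}\label{eq:unbiased}
 \Ex_{Y\sim\Poi(\lambda)}\Rel(v(Y)+z)=\Rel(u+\lambda\omega+z)\qquad\text{for all }z\in\mathbb R^E.
\end{equation}
Let $\nu$ have density $Z(Y):=\Rel(v(Y))/\Rel(u+\lambda\omega)$ with respect to $\Poi(\lambda)$.
Such size-biased samples also underlie the domain sparsification of \cite{AD20}.
The law $\nu$ is reversible for the chain in which every particle dies at rate one, and particles are born at $e$ at the bounded rate
\[
 c_e(Y):=\lambda_e\frac{Z(Y+\one_e)}{Z(Y)}=\lambda_e\bigl(1+\omega_ed_e(v(Y))\bigr).
\]

\begin{lemma}\label{lem:chain}
For every bounded function $\psi$,
\[
 \Var_\nu\psi\le\Ex_\nu\sum_ec_e(Y)\bigl(\psi(Y+\one_e)-\psi(Y)\bigr)^2
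 =\Ex_\nu\sum_eY_e\bigl(\psi(Y)-\psi(Y-\one_e)\bigr)^2.
\]
If the chain starts from $\Poi(\lambda)$, then after time $T$ its relative entropy with respect to $\nu$ is at most $e^{-T}$ times the initial value.
\end{lemma}

The proof extends Wu's inequality for Poisson measures \cite{Wu00} by the entropic independence argument of \cite{AJKPV22,CE22}.

\begin{proof}
Let $\Psi(x,y):=x\log(x/y)-x+y$.
We show that every $f$ bounded above and away from zero satisfies
\begin{equation}\label{eq:Wu}
 \Ent_\nu f\le\Ex_\nu\sum_ec_e(Y)\,\Psi\bigl(f(Y+\one_e),f(Y)\bigr).
\end{equation}
Taking $f=1+t\psi$ with $t\to0$ gives the variance bound, whose two forms agree by detailed balance.
Since $\Psi(x,y)\le(x-y)\log(x/y)$, \eqref{eq:Wu} also gives the modified log-Sobolev inequality with constant one, and hence the entropy decay.

Assume that $\Ex_\nu f=1$.
For $t\in[0,1]$, let $\xi_t\sim\Poi(t\lambda)$, and put
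\[
 A_t(Y):=\Ex Z(Y+\xi_{1-t}),\qquad B_t(Y):=\Ex(fZ)(Y+\xi_{1-t}).
\]
Mark each particle independently with probability $t$.
Under $\nu$ and $f\nu$, the marked particles have densities $A_t$ and $B_t$ with respect to $\Poi(t\lambda)$.
Their relative entropy is $I(t):=\Ex[(B_t\log(B_t/A_t))(\xi_t)]$.
We have $\partial_tA_t(Y)=-\sum_e\lambda_e(A_t(Y+\one_e)-A_t(Y))$, and likewise for $B_t$.
Differentiating therefore gives
\[
 I'(t)=\Ex\Bigl[B_t(\xi_t)\sum_e\lambda_e\Psi\Bigl(\frac{B_t(\xi_t+\one_e)}{B_t(\xi_t)},\frac{A_t(\xi_t+\one_e)}{A_t(\xi_t)}\Bigr)\Bigr].
\]

Condition on the marked particles being $Y$.
Under $\nu$, the unmarked particles $\xi$ have means $m_e=(1-t)\lambda_eA_t(Y+\one_e)/A_t(Y)$.
Under $f\nu$, their means $m'_e$ are given by the same formula with $B_t$.
By \eqref{eq:unbiased}, the function $\log\Ex_\nu[\prod_ez_e^{\xi_e}\mid Y]$ is the sum of an affine function of $z$ and $F(v(Y)+(1-t)\lambda\omega z)$.
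It is thus concave, and at most its tangent $\sum_em_e(z_e-1)$.
Apply the variational formula for relative entropy with the test function $\sum_e\xi_e\log(m'_e/m_e)$.
It shows that the conditional relative entropy is at least $\sum_e\Psi(m'_e,m_e)$.

Averaging over $Y$ and using the chain rule, we get $I(1)-I(t)\ge(1-t)I'(t)$.
So $(I(1)-I(t))/(1-t)$ is nondecreasing.
As $I(0)=0$, it follows that $I(1)\le I'(1)$, which is \eqref{eq:Wu}.
\end{proof}

\subsection{Proof of the linearisation lemma}

We interpolate between a sparse sample $\hat w$ and the true weights $w$.
The variance of our gradient estimate is bounded by the curvature of $F$ along this segment, and the total curvature is small on average.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $\alpha_e:=1/(Dr_e)$ and $\lambda_e:=Dw_er_e$, so that $\alpha\lambda=w$ and $\sum_e\lambda_e\le DN\le D^3$.
Call a quantity \emph{negligible} if it is $D^{O(1)}e^{-D/16}$.

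All weights below include $u^0:=D^{-4}\widetilde w$.
By Lemma~\ref{lem:deriv}, $0\le F(w+u^0)-F(w)\le2nD^{-4}$, and every $v\ge u^0$ satisfies
\begin{equation}\label{eq:crude}
 Q(v)\preceq2D^4L_w^+,\qquad d_e(v)\le2D^4r_e.
\end{equation}
Call $v$ \emph{good} if $L_v\succeq\frac14L_w$.
For good $v$, we have $Q(v)\preceq4L_w^+$ and $d_e(v)\le4r_e$.

The matrix Chernoff bound \cite{Tro12} says that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $1/D$ and with total mean $tI$, has an eigenvalue below $t/2$ with probability at most $ne^{-tD/8}$.
Since $\alpha_eb_eb_e^\top\preceq L_w/D$, a Poisson limit gives
\begin{equation}\label{eq:Chernoff}
 \Pr\bigl(L_{\alpha\xi_t}\not\succeq\tfrac t2L_w\bigr)\le ne^{-tD/8}\qquad\text{for }\xi_t\sim\Poi(t\lambda).
\end{equation}
Call $Y$ \emph{typical} if $L_{\alpha Y}\succeq\frac12L_w$.

Split the given sample at random into four independent samples with means $\lambda$, $\lambda$, $T\lambda$ and $T\lambda$, where $T:=30\log D$.
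Let $Y^0$ be the first, and define
\[
 \hat w:=\alpha Y^0,\qquad\Delta:=w-\hat w,\qquad\phi(s):=F(u^0+\hat w+s\Delta),\qquad h(s):=-\phi''(s)\ge0.
\]

We first bound the curvature.
Since $\Ex\Delta=0$, we have $\Ex\phi'(1)=0$.
Integration by parts gives $\Ex\int_0^1sh(s)\,ds=\phi(1)-\Ex\phi(0)$.
To bound this, let $v^t:=u^0+(1-t)w+\alpha\xi_t$.
Then
\[
 \frac d{dt}\Ex F(v^t)=\sum_e\lambda_e\Ex\bigl[F(v^t+\alpha_e\one_e)-F(v^t)-\alpha_ed_e(v^t)\bigr].
\]
The weights $v^t$ are always good for $t\le1/2$.
By \eqref{eq:Chernoff}, they are good outside a negligible event for $t\ge1/2$.
At good weights, $H_{ee}\le20r_e^2$ by \eqref{eq:affine}.
Using \eqref{eq:crude} on the exceptional event, the derivative is at least $-10\sum_e\lambda_e\alpha_e^2r_e^2\ge-10N/D$, up to a negligible term.
Hence
\begin{equation}\label{eq:curvature}
 \Ex\int_0^1sh(s)\,ds=O(N/D).
\end{equation}

Next we construct an unbiased estimate of $\phi'(s)$.
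Condition on $Y^0$.
Let $v_s(Y)$ and $\nu_s$ be the objects of the previous subsection for $u=u^0+(1-s)\hat w$ and $\omega=s\alpha$, so that $u+\lambda\omega=u^0+\hat w+s\Delta$.
Define
\[
 \psi_s(Y):=\langle\nabla F(v_s(Y)),\Delta\rangle=\tr\bigl(Q(v_s(Y))(L_w-L_{\hat w})\bigr).
\]
By \eqref{eq:crude}, $|\psi_s|\le\Theta:=2D^4(N+\sum_eY^0_e)$, where $\Ex\Theta^4=O(D^{28})$.
Differentiating \eqref{eq:unbiased} once and twice in the direction $\Delta$ gives
\begin{equation}\label{eq:moments}
 \Ex_{\nu_s}\psi_s=\phi'(s),\qquad
 \Ex_{\nu_s}\bigl[\Delta^\top H(v_s(Y))\Delta\bigr]=h(s)+\Var_{\nu_s}\psi_s.
\end{equation}

Suppose that $Y^0$ and $Y$ are typical, so that $v:=v_s(Y)$ is good.
Evaluate $d$ and $H$ at $v$, and let $a_e:=\omega_e/(1-\omega_e)$.
By \eqref{eq:affine}, removing a particle at $e$ adds $\log(1-a_ed_e)$ to $F$.
Differentiating in the direction $\Delta$ and using $a_ed_e\le8/D$, we get
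\[
 |\psi_s(Y-\one_e)-\psi_s(Y)|=\frac{a_e|(H\Delta)_e|}{1-a_ed_e}\le2\omega_e|(H\Delta)_e|.
\]
Now $Y_e\omega_e\le v_e$ and $\omega_e(1+d_e)\le5s/D$.
So Lemma~\ref{lem:deriv}(1) yields
\[
 \sum_eY_e\bigl(\psi_s(Y)-\psi_s(Y-\one_e)\bigr)^2\le\frac{20s}D\,\Delta^\top H\Delta.
\]
Typicality and the density $Z$ are increasing in $Y$.
By Harris's inequality and \eqref{eq:Chernoff}, atypical $Y$ have $\nu_s$-probability at most $ne^{-D/8}$.
Their contribution to the last sum in Lemma~\ref{lem:chain} is at most $\Theta^2$ times a negligible factor.
Indeed, detailed balance rewrites it as a sum over births from atypical states, and $\sum_ec_e\le D^{O(1)}$.

For typical $Y^0$, Lemma~\ref{lem:chain} and \eqref{eq:moments} thus bound $\Var_{\nu_s}\psi_s$ by $\frac{20s}D(h(s)+\Var_{\nu_s}\psi_s)$ plus this contribution.
For atypical $Y^0$, we use the bound $\Theta^2$.
Rearranging, integrating and applying \eqref{eq:curvature}, we obtain
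\begin{equation}\label{eq:variance}
 \Ex\int_0^1\Var_{\nu_s}\psi_s\,ds=O(N/D^2).
\end{equation}

It remains to sample from $\nu_s$ without knowing $w$.
The relative entropy of $\Poi(\lambda)$ with respect to $\nu_s$ is at most $F(u+\lambda\omega)-F(u)\le2D^4N\le2D^6$.
By Lemma~\ref{lem:chain} and Pinsker's inequality, the chain started from $\Poi(\lambda)$ is within $D^{-12}$ of $\nu_s$ in total variation at time $T$.
To simulate it, start from the second sample, and give every particle of the third and fourth samples a uniform time in $[0,T]$.
Particles of the third sample are always born.
A particle of the fourth sample at $e$ is born with probability $\min\{1,\omega_ed_e(v_s(Y))\}$, where $Y$ is the current state.
All particles die at rate one.
Let $Y_s$ be the state at time $T$, using the same randomness for every $s$.

This process differs from the true chain only through the truncation at $1$.
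At each time, the living particles of the second and third samples have law $\Poi(\lambda)$.
If they and $Y^0$ are typical, then the current weights are good and $\omega_ed_e\le4/D<1$.
The total birth rate is at most $D^{O(1)}$, so the two processes can be coupled to agree outside a negligible event.
For the same reason, $v_s(Y_s)$ is good outside a negligible event.

Finally, output
\[
 \bar Q:=\int_0^1Q(v_s(Y_s))\,ds,\qquad\Phi:=F(u^0+\hat w)-\tr(\bar QL_{\hat w}).
\]
Both depend only on the given data and fresh randomness.
Goodness and \eqref{eq:crude} give $\Ex\|\bar Q\|_w=O(\sqrt n)$.
Moreover,
\[
 \Phi+\tr(\bar QL_w)-F(w+u^0)=\int_0^1\bigl(\psi_s(Y_s)-\phi'(s)\bigr)\,ds.
\]
For each $s$, replacing $Y_s$ by an exact sample from $\nu_s$ changes the expected absolute value of the integrand by $O(D^{-5})$.
By \eqref{eq:moments}, \eqref{eq:variance} and the Cauchy--Schwarz inequality, the integral has expected absolute value $O(\sqrt N/D)$.
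\end{proof}

\end{document}
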